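\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\W{\mathcal{W}}
\def\L{\mathcal{L}}
\def\D{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\rme{{\rm e}}
\def\one{\mathbf{1}}
\def\ph{\varphi}
\def\eps{\varepsilon}
\def\Id{{\rm Id}}
\def\tr{{\rm Tr}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Reaction rates from work and Lagrange multipliers]{Lower bounds on reaction rates of Langevin dynamics from nonequilibrium work and Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that the rate of transitions of the underdamped Langevin dynamics between two sets is bounded from below by quantities recorded in free energy computations. No low temperature limit, mixing assumption or separation of time scales is used.
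(i)~For confining potentials and any constant friction matrix, we prove a Jarzynski-type inequality: the rate is at least the average of an explicit function of the work, along trajectories steered by a force acting on the thermostatted momenta. The dimension does not appear.
(ii)~For Lipschitz potentials and scalar friction, some protocol attains this bound up to a factor polynomial in the dimension, the parameters of the problem, the duration of reactive trajectories and the logarithm of the rate. This is an Arrhenius law at fixed temperature, whose activation energy is the least work needed to force the transition.
(iii)~For scalar friction, a Hessian bounded from below and a scalar reaction coordinate with compact regular level sets, Kramers' formula with the friction given by the variance of the Lagrange multipliers is a lower bound on the rate, up to explicit inertial corrections. We also treat moving constraints and harmonic restraints.
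\end{abstract}

\maketitle

\section{Introduction and main results}

Free energy profiles are often computed in order to learn how fast a reaction or a change of conformation takes place. This is one of the first motivations given by Leli\`evre, Rousset and Stoltz~\cite{LRS} for their analysis of constrained Langevin dynamics. They prove that the Lagrange multipliers yield the free energy in two ways: by their longtime average when the constraint is fixed, and by a Jarzynski--Crooks identity when it moves.

A free energy profile, however, bounds the rate only from above, through transition state theory or the Dirichlet principle. A barrier hidden in the other degrees of freedom can make the true rate smaller by any factor. The purpose of this paper is to obtain bounds in the other direction, from the output of the same simulations. In this section we present the three main results and compare them with earlier work.

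\subsection{General setting}

We use mass-weighted coordinates and measure energies in units of $k_{\rm B}T$, which amounts to a linear change of variables. The following assumptions hold throughout. The configuration space $\D$ is an open subset of $\R^n$ or of a flat $n$-dimensional torus. The potential $V:\D\to\R$ is smooth, its sublevel sets are compact, and $\int_\D\rme^{-V}<\infty$. Repulsive singularities of Lennard-Jones type are thus allowed. The friction $\gamma$ is a constant symmetric nonnegative matrix. The Langevin dynamics $X_t=(q_t,p_t)$ is
\begin{equation}\label{eq:L}
dq_t=p_t\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma p_t\,dt+\sqrt2\,\gamma^{1/2}dW_t,
\end{equation}
where $W$ is a standard Brownian motion. It preserves the probability measure $\mu\propto\rme^{-H}dq\,dp$, where $H=V(q)+|p|^2/2$.

Let $A,B\subset\D$ be disjoint nonempty open sets. Let $N_t$ be the supremum of the integers $l$ for which there are times
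\begin{equation}\label{eq:count}
0\le s_1<t_1<\dots<s_l<t_l\le t,\qquad q_{s_i}\in A,\quad q_{t_i}\in B.
\end{equation}
The \emph{reaction rate} is the frequency of transitions at equilibrium, as in transition path theory~\cite{EVE}:
\[
\nu=\lim_{t\to\infty}\frac{\E_\mu N_t}{t}=\sup_{t>0}\frac{\E_\mu N_t}{t}.
\]
The two expressions agree by superadditivity.

\subsection{A work inequality for reaction rates}

A \emph{protocol} consists of a duration $T>0$, a probability density $r_0(q)$ with respect to $\mu$, and a force $f_t=\gamma^{1/2}g_t$ with $g:[0,T]\times\D\to\R^n$ smooth. The steered dynamics starts from the law $r_0\mu$ and solves
\begin{equation}\label{eq:SL}
dq_t=p_t\,dt,\qquad dp_t=\big(f_t(q_t)-\nabla V(q_t)\big)\,dt-\gamma p_t\,dt+\sqrt2\,\gamma^{1/2}dW_t.
\end{equation}
We require that it does not explode, which holds for instance when $g$ is bounded. The \emph{work} is
\begin{equation}\label{eq:work}
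\W_t=\ln r_0(q_0)+\int_0^tf_s(q_s)\cdot dq_s.
\end{equation}
Its first term accounts for the preparation of the initial state. It is the constant $-\ln\mu(A)$ when the system starts from equilibrium in $A$.

\underline{The first result} (Theorem~\ref{th:work}) is that, for every protocol,
\begin{equation}\label{eq:main}
\boxed{\;\nu\ \ge\ \frac1{3T}\,\E\left[\frac{\one_A(q_0)\,\one_B(q_T)}{\max_{t\le T}\rme^{\W_t}+\int_0^T\rme^{\W_t}|g_t(q_t)|^2\,dt}\right].\;}
\end{equation}
Like the Jarzynski equality~\cite{Jar}, this holds arbitrarily far from equilibrium and involves only the forces applied and the displacements they cause. Its left-hand side, though, is a kinetic quantity. Any number of steered trajectories, even one, gives a valid lower confidence bound on $\nu$.

The closest earlier work is that of Kuznets-Speck and Limmer~\cite{KL21,KL23}, who relate the enhancement of a rate to the dissipated heat and use this to infer equilibrium rates from driven trajectories. Their relations come from path reweighting, and need conditions on the time-symmetric part of the action. Path reweighting alone gives bounds in which $\frac14\int|g|^2dt$ appears in the exponent~\cite{HS,DKL}. This term is large for stiff springs and for slow pulling. In~\eqref{eq:main} it only enters the prefactor. Other methods extract rates from pulling data through a one-dimensional model~\cite{DHS,WS}. On the mathematical side, lower bounds on capacities follow from the Thomson and Berman--Konsowa principles for reversible or elliptic processes~\cite{BK,LMS}, and the low temperature asymptotics of~\eqref{eq:L} are studied in~\cite{LRSeo}. To our knowledge, no unconditional bound on the rate in terms of the work was known.

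\subsection{The activation energy is the minimal work}

\underline{The second result} (Theorem~\ref{th:min}) is a converse, for $\D=\R^n$ or a torus, $V$ Lipschitz and $\gamma>0$ scalar. Suppose $0<\nu<\infty$. Choose $\tau,\eps>0$ so that at least half of the transitions go from depth $\eps$ in $A$ to depth $\eps$ in $B$ within time $\tau$. Let $\W_{\min}$ be the least work that forces the transition with probability $1/2$, among protocols of polynomial duration and strength. Then
\begin{equation}\label{eq:arr}
\boxed{\;\big|\W_{\min}-\ln(1/\nu)\big|\le c\ln\cP,\;}
\end{equation}
where $c$ is universal. Here ``polynomial'' refers to $\cP$, which is comparable to the sum of $n$, $\|\nabla V\|_\infty$, $\gamma^{\pm1}$, $\tau^{\pm1}$, $\eps^{-1}$ and $|\ln\nu|$.

The usual Arrhenius law concerns a fixed potential at vanishing temperature. In~\eqref{eq:arr} the temperature is fixed, nothing is assumed about critical points, and the barrier may be entirely entropic. The protocol we construct uses the reactive trajectories themselves, so this is an existence result and not an algorithm.

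\subsection{Rates from constrained dynamics}

Let $\xi$ be a scalar reaction coordinate with free energy $F$. Let $\lambda_t$ be the Lagrange multiplier of the Langevin dynamics constrained to $\{\xi=z\}$, with the Fixman correction. By~\cite{LRS}, $\E\lambda_t=tF'(z)$ at equilibrium. Following Kirkwood~\cite{Kir}, one regards
\begin{equation}\label{eq:zeta}
\zeta(z)=\limsup_{t\to\infty}\frac{{\rm Var}\,\lambda_t}{2t}
\end{equation}
as a friction coefficient. Kramers' formula~\cite{Kra} then suggests $1/\nu\simeq R=\int\zeta\,\rme^F dz$. This approximation is widely used, in particular for membrane permeation~\cite{MB}. It is normally derived by assuming that $\xi$ is much slower than all other variables.

\underline{The third result} (Theorem~\ref{th:TI}) is that one half of it needs no such assumption:
\begin{equation}\label{eq:TIintro}
\boxed{\;\frac1\nu\le\Big(\sqrt R+\sqrt{Q/\gamma}\Big)^2+\frac K{\gamma^2}R.\;}
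\end{equation}
Here $\D=\R^n$ or a torus, $\gamma>0$ is scalar, $\nabla^2V\ge-K\,\Id$, and the level sets of $\xi$ are compact and regular. The integral $R$ extends over a layer inside each of $A=\{\xi<a\}$ and $B=\{\xi>b\}$, and $Q$ is the sum of the inverse probabilities of these layers. A hidden barrier must therefore show up in the asymptotic variance of thermodynamic integration. By contrast, the effective dynamics of~\cite{LL} is known to overestimate the rate of reversible diffusions~\cite{ZHS}.

We also prove a bound for the moving constraints of~\cite{LRS} (Theorem~\ref{th:SCL}), and a bound for harmonic restraints which needs no assumption on the Hessian (Theorem~\ref{th:soft}). All results concern continuous time dynamics.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} expresses the rate through a function on phase space. Section~\ref{sec:work} proves~\eqref{eq:main}, and Section~\ref{sec:min} its converse. Constrained dynamics are treated in Section~\ref{sec:con}. Two standard lemmas are proved in Section~\ref{sec:app}.

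\section{Preliminaries}\label{sec:prelim}

We first recall two facts on Langevin dynamics, and then introduce the committor function used in all the lower bounds.

\subsection{Generator and work relation}

Subsets of $\D$ and functions of $q$ are identified with their lifts to phase space. The scalar product and norm of $L^2(\mu)$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The momentum flip is $S(q,p)=(q,-p)$. The generator of~\eqref{eq:L} is $\L=\L_{\rm ham}+\L_{\rm thm}$, where
\[
\L_{\rm ham}=p\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad
\L_{\rm thm}={\rm div}_p(\gamma\nabla_p\,\cdot\,)-\gamma p\cdot\nabla_p
\]
are antisymmetric and symmetric in $L^2(\mu)$, respectively. We set
\[
\Gamma(\ph)=|\gamma^{1/2}\nabla_p\ph|^2,\qquad \cE(\ph)=\int\Gamma(\ph)\,d\mu=-\langle\ph,\L\ph\rangle.
\]
Since $\L H\le\tr\gamma$, the process~\eqref{eq:L} does not explode.

The first lemma is a form of the Bochkov--Kuzovlev relation~\cite{BoK,HuS}. For $f=0$ and $r_0=1$ it gives the invariance of $\mu$.

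\begin{lemma}\label{l:BK}
For every protocol, every $t\le T$ and every measurable $\ph\ge0$,
\[
\E\big[\rme^{-\W_t}\ph(X_t)\big]\le\int\ph\,d\mu.
\]
\end{lemma}

\begin{lemma}\label{l:core}
The space $C_c^\infty(\D\times\R^n)$ is a core for the generator $\L$ in $L^2(\mu)$.
\end{lemma}

In particular, $\gamma^{1/2}\nabla_p$ and $\cE$ extend continuously to the domain of $\L$ with its graph norm.

\subsection{The sampled committor}

To avoid boundary value problems for a degenerate operator, we observe~\eqref{eq:L} only at the times of an independent Poisson process of intensity $\kappa$. This is the idea behind the soft capacities of Bianchi and Gaudilli\`ere~\cite{BG}. Let $u(x)\in[0,1]$ be the probability, starting from $x$, that some observation falls in $A\cup B$ and that the first such observation falls in $B$. Set
\[
v=\one_Au-\one_B(1-u),\qquad \nu_\kappa=\kappa\int_Au\,d\mu.
\]

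\begin{lemma}\label{l:u}
The function $u$ belongs to the domain of $\L$, with $\L u=\kappa v$, and
\begin{equation}\label{eq:energy}
\nu_\kappa=\kappa\int_B(1-u)\,d\mu=\cE(u)+\kappa\|v\|^2.
\end{equation}
Moreover $\nu_\kappa\le\nu$, and $\nu_\kappa\to\nu$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
Conditioning on the first Poisson time gives
\[
u=\kappa(\kappa-\L)^{-1}\big(\one_B+\one_{(A\cup B)^c}u\big),
\]
which is $\L u=\kappa v$. The first identity in~\eqref{eq:energy} follows from $\int\L u\,d\mu=0$. For the second, note that $\cE(u)+\kappa\|v\|^2=-\kappa\langle u-v,v\rangle$, and that $u-v$ equals $0$ on $A$ and $1$ on $B$.

Call a Poisson time \emph{marked} if the observation is in $A$ and the next observation in $A\cup B$ is in $B$. At equilibrium, the mean number of marked times in $[0,t]$ is $t\nu_\kappa$. Those for which the observation in $B$ follows within time $\sigma$ number at most $N_{t+\sigma}$. We take expectations, divide by $t$, and let $t\to\infty$ and then $\sigma\to\infty$. This gives $\nu_\kappa\le\nu$.

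Conversely, let $N_t^\kappa$ be defined by~\eqref{eq:count} with Poisson times only. Each interval $[s_i,t_i)$ then contains a marked time, so $\E_\mu N^\kappa_t\le t\nu_\kappa$. As $A$ and $B$ are open, $N^\kappa_t\to N_t$ in probability. Fatou's lemma gives $\liminf_\kappa\nu_\kappa\ge\E_\mu N_t/t$ for every~$t$.
\end{proof}

\section{A Jarzynski-type inequality for reaction rates}\label{sec:work}

This section uses only the standing assumptions. In particular $\gamma$ may be degenerate: the atoms on which no steering force acts may follow Hamiltonian dynamics.

\begin{theorem}[Work inequality]\label{th:work}
For every protocol, the random variable
\[
\widehat\nu=\frac{\one_A(q_0)\,\one_B(q_T)}{3T\Big(\max_{t\le T}\rme^{\W_t}+\int_0^T\rme^{\W_t}|g_t(q_t)|^2\,dt\Big)}
\]
satisfies $\E\,\widehat\nu\le\nu$.
\end{theorem}

Let us give two consequences. First, let $\widehat\nu_1,\dots,\widehat\nu_J$ be realizations of $\widehat\nu$, not necessarily independent, and let $0<\alpha<1$. By Markov's inequality,
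\[
\P\Big(\nu\ge\frac\alpha J\sum_{j=1}^J\widehat\nu_j\Big)\ge1-\alpha.
\]
No convergence of an exponential average is needed for this statement.

Second, start from equilibrium in $A$. Suppose that, with probability at least $\theta$, the trajectory ends in $B$, the mechanical work $\int_0^tf_s\cdot dq_s$ never exceeds $w$, and $\int_0^T|g_t|^2dt\le I$. Then
\[
\frac{\nu}{\mu(A)}\ge\frac{\theta\,\rme^{-w}}{3T(1+I)}.
\]
Transition state theory gives an upper bound with the free energy barrier in place of $w$. Up to prefactors, the logarithm of the gap between the two bounds is the work spent in excess of this barrier.

The proof follows the committor of the \emph{unsteered} dynamics along a steered trajectory. It must increase from about $0$ to about $1$, while its Dirichlet energy is at most $\nu$. A decreasing weight absorbs the effect of the force.

\begin{proof}
Define
\[
Y_t=\Big(\max_{s\le t}\rme^{\W_s}+\int_0^t\rme^{\W_s}|g_s(q_s)|^2\,ds\Big)^{-1}.
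\]
This process is adapted, continuous and nonincreasing, and
\begin{equation}\label{eq:Y}
Y_t\le\rme^{-\W_t},\qquad dY_t\le-Y_t^2\,\rme^{\W_t}|g_t(q_t)|^2\,dt.
\end{equation}
Let $\ph\in C_c^\infty(\D\times\R^n)$. The generator of~\eqref{eq:SL} satisfies
\[
(\L+f_t\cdot\nabla_p)\ph^2=2\ph\L\ph+2\Gamma(\ph)+2\ph\,g_t\cdot\gamma^{1/2}\nabla_p\ph,
\]
and Young's inequality gives
\[
2Y_t\,\ph\,g_t\cdot\gamma^{1/2}\nabla_p\ph\le Y_t^2\rme^{\W_t}|g_t|^2\ph^2+\rme^{-\W_t}\Gamma(\ph).
\]
By~\eqref{eq:Y}, the first term on the right is compensated by $\ph^2dY_t$. It\^o's formula therefore yields
\[
d\big(Y_t\,\ph^2(X_t)\big)\le\rme^{-\W_t}\big(2(\ph\L\ph)_++3\Gamma(\ph)\big)(X_t)\,dt+dM_t,
\]
with $M$ a local martingale. We multiply by $\one_A(q_0)$, localize and take expectations. Fatou's lemma and Lemma~\ref{l:BK} give
\begin{equation}\label{eq:func}
\E\big[\one_A(q_0)Y_T\,\ph^2(X_T)\big]\le\int_A\ph^2d\mu+T\Big(2\int(\ph\L\ph)_+\,d\mu+3\cE(\ph)\Big).
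\end{equation}

Lemma~\ref{l:BK} also shows that $\E[Y_T\psi(X_T)]\le\int\psi\,d\mu$ for $\psi\ge0$. Both sides of~\eqref{eq:func} are thus continuous for the graph norm of $\L$. By Lemma~\ref{l:core} we may take $\ph=u$. Since $(u\L u)_+=\kappa\one_Au^2\le\kappa v^2$, the right-hand side is then at most $\nu_\kappa/\kappa+3T\nu_\kappa$, by~\eqref{eq:energy}.

Finally, $\one_B\le u^2+2\one_B(1-u)$, and $\int_B(1-u)\,d\mu=\nu_\kappa/\kappa$. Hence
\[
\E\big[\one_A(q_0)\one_B(q_T)Y_T\big]\le3\nu_\kappa\big(T+\kappa^{-1}\big)\le3\nu\big(T+\kappa^{-1}\big),
\]
and we let $\kappa\to\infty$.
\end{proof}

\section{The minimal work of a transition}\label{sec:min}

We now show that Theorem~\ref{th:work} loses at most a polynomial factor when the protocol is well chosen.

\subsection{Statement of the result}

Let $A_\eps=\{q:{\rm dist}(q,\D\setminus A)>\eps\}$, and define $B_\eps$ likewise. Let $\nu_{\tau,\eps}$ be defined as $\nu$, but with the conditions
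\[
q_{s_i}\in A_\eps,\qquad q_{t_i}\in B_\eps,\qquad t_i-s_i\le\tau
\]
in~\eqref{eq:count}. Both rates are suprema over $t$, so monotone convergence gives $\nu_{\tau,\eps}\uparrow\nu$ as $\tau\uparrow\infty$ and $\eps\downarrow0$. Note that $\tau$ measures the duration of a transition, not the waiting time between transitions.

\begin{theorem}[Arrhenius law at fixed temperature]\label{th:min}
There are universal constants $c_1,c_2$ with the following property. Assume that $\D$ is $\R^n$ or a flat torus, that $\gamma>0$ is scalar, and that $|\nabla V|\le\Lambda$. Let $\tau,\eps>0$ be such that $\nu_{\tau,\eps}>0$, and set
\[
\cP=n+\Lambda+\gamma+\gamma^{-1}+\tau+\tau^{-1}+\eps^{-1}+|\ln\nu_{\tau,\eps}|.
\]
Let $\W_{\min}$ be the infimum of the numbers $w$ for which some protocol with $T\le\cP^{c_1}$ and $|f|\le\cP^{c_1}$ satisfies
\begin{equation}\label{eq:success}
\P\Big(q_0\in A,\ q_T\in B,\ \max_{t\le T}\W_t\le w\Big)\ge\frac12.
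\end{equation}
Then
\begin{equation}\label{eq:two}
\ln\frac1\nu-c_2\ln\cP\le\W_{\min}\le\ln\frac1{\nu_{\tau,\eps}}+c_2\ln\cP.
\end{equation}
The upper bound is achieved by a biasing potential started at equilibrium, that is, $f_t=-\nabla U_t$ and $r_0=\rme^{-U_0}$. For this protocol, $\E\,\widehat\nu\ge\cP^{-2c_2}\nu_{\tau,\eps}$.
\end{theorem}

When $0<\nu<\infty$, one can always choose $\tau,\eps$ with $\nu_{\tau,\eps}\ge\nu/2$. Then~\eqref{eq:two} gives~\eqref{eq:arr}.

\subsection{Proof of Theorem~\ref{th:min}}

Under~\eqref{eq:success}, Theorem~\ref{th:work} gives
\[
\nu\ge\E\,\widehat\nu\ge\frac{\rme^{-w}}{6T(1+T\cP^{2c_1}/\gamma)}\ge\rme^{-w}\cP^{-c_2}
\]
for $c_2$ large enough, since $\cP\ge5$. This proves the lower bound, and reduces the last assertion to the upper bound.

For the upper bound, we smooth the law of the reactive trajectories and make the system follow it slowly. No mixing estimate is needed, because the dissipation is controlled by a velocity field transporting the target densities. For overdamped dynamics this idea is used in~\cite{GTC}. Below, $c$ denotes universal constants, and
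\[
\nu'=\nu_{\tau,\eps},\qquad \delta^{-1}=1+2n\Lambda+200n/\eps.
\]

\smallskip\noindent
\emph{Step 1: a random chain from $A$ to $B$.}
Consider~\eqref{eq:L} at equilibrium. For an integer $m\ge2$, let $h=2\tau/m$ and $\ell_i=\int_{ih}^{(i+1)h}|p_t|\,dt$. Let $E_0$ be the event that $\ell_0,\dots,\ell_{m-1}\le\delta$. By Jensen's inequality, $\E\exp(\ell_0^2/(4h^2))\le2^{n/2}$, so that
\[
\P(E_0^c)\le m\,2^{n/2}\exp\big(-\delta^2m^2/(16\tau^2)\big).
\]
Let $E_1$ be the event that $E_0$ holds, $q_0\in A_{\eps/2}$, and $q_{jh}\in B_{\eps/2}$ for some $j\le m$.

Take a family of transitions as in the definition of $\nu'$. Each has length at least $\eps$, so at most $1+\ell_0/\eps$ of them start in $[0,h)$. On $E_0$ at most one does. If one does, then $E_1$ holds, because $\delta\le\eps/2$ and $h+\tau\le mh$. Summing over successive intervals of length $h$ and using stationarity, we obtain
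\[
h\nu'\le\P(E_1)+\big(1+h\sqrt n/\eps\big)\,\P(E_0^c)^{1/2}.
\]
We can choose $m\le\cP^c$ so that the last term is at most $h\nu'/2$. Then $\P(E_1)\ge\tau\nu'/m$.

Condition on $E_1$, let $j_*$ be the first index with $q_{j_*h}\in B_{\eps/2}$, and set $y_i=q_{\min(i,j_*)h}$. Then $y_0\in A_{\eps/2}$, $y_m\in B_{\eps/2}$ and $|y_{i+1}-y_i|\le\delta$. On the torus, $y_{i+1}-y_i$ denotes the displacement in $\R^n$. Let $\bar\mu\propto\rme^{-V}$ be the position density of $\mu$. Each $y_i$ has a density bounded by $M\bar\mu$, where
\[
M=\frac{m+1}{\P(E_1)}\le\frac{\cP^c}{\nu'}.
\]

\smallskip\noindent
\emph{Step 2: the protocol.}
Let $Z$ be an independent random vector with density $\chi(x)\propto\exp(-\sqrt{1+|x|^2/\delta^2})$ on $\R^n$. Then $|\nabla\chi|\le\chi/\delta$, and every derivative of $\chi$ is bounded by a multiple of $\chi$. These properties persist when $\chi$ is periodized, which we do on the torus. The law of $Z$ is at most $\rme$ times the law with density proportional to $\rme^{-|x|/\delta}$, under which $|x|/\delta$ has the Gamma distribution of parameter $n$. Hence
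\begin{equation}\label{eq:Z}
\P(|Z|>\eps/2)\le\frac{2\rme n\delta}{\eps}\le0.03,\qquad
\E\,\rme^{\Lambda|Z|}\le\rme\,(1-\Lambda\delta)^{-n}\le2\rme.
\end{equation}

Fix a smooth nondecreasing $\vartheta:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Let $L\ge1$, to be chosen in Step~3, and $T=mL$. For $t=(i+s)L$ with $s\in[0,1]$, set $y(t)=y_i+\vartheta(s)(y_{i+1}-y_i)$ and
\[
\rho_t(q)=\E\,\chi(q-y(t)),\qquad
b_t(q)=\frac{\E\big[\dot y(t)\,\chi(q-y(t))\big]}{\rho_t(q)}.
\]
Then $\partial_t\rho+{\rm div}(\rho b)=0$, and $b$ vanishes at the times $iL$. Differentiating under the expectation gives
\begin{equation}\label{eq:bounds}
|\nabla\ln\rho_t|\le\frac1\delta,\qquad
|\partial_t\ln\rho_t|\le\frac{\vartheta'(s)}L,\qquad
|b_t|+|\nabla b_t|+|\partial_tb_t|\le\frac cL.
\end{equation}
By~\eqref{eq:Z}, $\rho_{iL}(q)\le M\,\E\bar\mu(q-Z)\le2\rme M\bar\mu(q)$. By~\eqref{eq:bounds}, it follows that $\rho_t\le2\rme^2M\bar\mu$ for all $t$.

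We take $U_t=-\ln(\rho_t/\bar\mu)$. Then $|f_t|\le\Lambda+1/\delta$, and the total force in~\eqref{eq:SL} is $\nabla\ln\rho_t$. The work is
\begin{equation}\label{eq:WJ}
\W_t=-U_t(q_t)+J_t\le\ln(2\rme^2M)+J_t,\qquad J_t=\int_0^ta_s(q_s)\,ds,
\end{equation}
where $a_t=-\partial_t\ln\rho_t={\rm div}\,b_t+b_t\cdot\nabla\ln\rho_t$. By~\eqref{eq:bounds}, $J$ varies by at most $1$ on each interval $[iL,(i+1)L]$.

\smallskip\noindent
\emph{Step 3: the dissipation is small.}
Let $\pi_t$ be the product of $\rho_t(q)\,dq$ and the standard Gaussian law in $p$. Let $\varrho_t$ be the density of the law of $X_t$ with respect to $\pi_t$. Then $\varrho_0=1$ and
\[
\partial_t\varrho=-p\cdot\nabla_q\varrho-\nabla\ln\rho_t\cdot\nabla_p\varrho+\L_{\rm thm}\varrho+a_t\varrho.
\]
The functions $\nabla\ln\rho_t$ and $a_t$ are bounded with all their derivatives. By the Feynman--Kac formula, $\varrho$ is therefore smooth, lies between two positive constants, and has bounded space derivatives. This justifies the integrations by parts below. The entropy balance reads
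\begin{equation}\label{eq:entropy}
\E J_t=\int\varrho_t\ln\varrho_t\,d\pi_t+\gamma\int_0^t\!\!\int\frac{|\nabla_p\varrho_s|^2}{\varrho_s}\,d\pi_s\,ds,
\end{equation}
and both terms on the right are nonnegative.

Set $\Theta_t=(\nabla b_t)p+\partial_tb_t-\gamma b_t$. By It\^o's formula, the drift of $p_t\cdot b_t(q_t)$ is $a_t+p\cdot\Theta_t-{\rm div}_p\Theta_t$. Since $b_0=b_{iL}=0$, a Gaussian integration by parts gives
\[
\E J_{iL}=-\int_0^{iL}\!\!\int\Theta_t\cdot\nabla_p\varrho_t\,d\pi_t\,dt
\le\Big(\frac1\gamma\int_0^T\E|\Theta_t(X_t)|^2dt\Big)^{1/2}\big(\E J_{iL}\big)^{1/2},
\]
where we used the Cauchy--Schwarz inequality and~\eqref{eq:entropy}. The momentum differs from a stationary Ornstein--Uhlenbeck process by at most $1/(\gamma\delta)$, so $\E|p_t|^2\le2n+2(\gamma\delta)^{-2}$. With~\eqref{eq:bounds}, we get
\[
\E J_{iL}\le\frac{c\,m}{\gamma L}\big(n+(\gamma\delta)^{-2}+\gamma^2\big).
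\]
We choose $L\le\cP^c$ so that this is at most $1/(100m)$.

\smallskip\noindent
\emph{Step 4: conclusion.}
Lemma~\ref{l:BK} with $\ph=\rme^{-U_t}$ gives $\E\,\rme^{-J_t}\le1$. The function $\rme^{-x}-1+x$ is nonnegative, and is at least $1/\rme$ for $x\ge1$. Therefore $\P(J_{iL}\ge1)\le\rme\,\E J_{iL}$. A union bound over $i$ yields $\P(\max_tJ_t>2)\le0.03$.

Next, $q_0$ has the law of $y_0+Z$, so $\P(q_0\notin A)\le0.03$ by~\eqref{eq:Z}. In the same way, $\pi_T(B^c)\le0.03$. By~\eqref{eq:entropy} and Pinsker's inequality, the law of $X_T$ is within total variation distance $200^{-1/2}<0.08$ of $\pi_T$. These four errors add up to less than $1/2$. In view of~\eqref{eq:WJ}, \eqref{eq:success} holds with
\[
w=\ln(2\rme^2M)+2\le\ln(1/\nu')+c\ln\cP.
\]
Since $T$ and $|f|$ are at most $\cP^c$, the proof is complete. \qed

\section{Reaction rates from constrained Langevin dynamics}\label{sec:con}

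In this section $\gamma>0$ is scalar. We first bound the rate by a quantity involving positions only (Section~\ref{sec:comp}). We then estimate that quantity with fixed constraints (Section~\ref{sec:TI}) and with moving constraints (Section~\ref{sec:SCL}). In these three subsections we assume:
\begin{itemize}
\item[(H)] $\D$ is $\R^n$ or a flat torus, and $\nabla^2V\ge-K\,\Id$ with $K\ge0$. The function $\xi:\D\to\R$ is smooth, and $a'<a<b<b'$ lie in its range. The set $\{a'\le\xi\le b'\}$ is compact, and $G=|\nabla\xi|^2>0$ on it. Finally, $A=\{\xi<a\}$ and $B=\{\xi>b\}$.
\end{itemize}
On $[a',b']$, we write $\rme^{-F(z)}dz$ for the law of $\xi(q)$ under $\mu$, and $\mu_z$ for the law of $q$ given $\xi(q)=z$. Harmonic restraints are treated without (H) in Section~\ref{sec:soft}.

\subsection{A Thomson principle with inertia}\label{sec:comp}

The next lemma combines test functions linear in $p$ with Bochner's formula, as is usual in hypocoercivity~\cite{CLW}.

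\begin{lemma}\label{l:comp}
Let $\rho_A,\rho_B\in L^2(\mu)$ be probability densities depending on $q$ only and vanishing outside $A$ and $B$ respectively. Set $\rho=\rho_B-\rho_A$. Assume that $\langle\rho,w\rangle^2\le\gamma^{-1}R\,\|\nabla w\|^2$ for all $w\in C_c^\infty(\D)$. Then, for every $\kappa>0$,
\[
\frac1\nu\le\Big(1+\frac\kappa\gamma+\frac K{\gamma^2}\Big)R+\Big(\frac1\gamma+\frac1\kappa\Big)\|\rho\|^2.
\]
\end{lemma}

\begin{proof}
Let $\L_{\rm od}=\Delta-\nabla V\cdot\nabla$ and $w\in C_c^\infty(\D)$. Then
\[
\L_{\rm ham}(p\cdot\nabla w)=(pp^T-\Id):\nabla^2w+\L_{\rm od}w.
\]
Integrating by parts against test functions, and using Lemma~\ref{l:core}, we find
\[
-\langle\L_{\rm od}w,u\rangle=\langle\nabla^2w\,p+\gamma\nabla w,\nabla_pu\rangle+\langle p\cdot\nabla w,\L u\rangle.
\]
Since $\L u=\kappa v$ and $\langle\rho,u-v\rangle=1$, this can be written
\[
1-\langle\rho+\L_{\rm od}w,u\rangle=\langle\nabla^2w\,p+\gamma\nabla w,\nabla_pu\rangle+\langle\kappa\,p\cdot\nabla w-\rho,v\rangle.
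\]
We apply the Cauchy--Schwarz inequality and~\eqref{eq:energy}. Cross terms vanish by parity in $p$, and Bochner's formula gives $\|\nabla^2w\|^2\le\|\L_{\rm od}w\|^2+K\|\nabla w\|^2$. Hence
\[
1-\|\rho+\L_{\rm od}w\|\le\nu_\kappa^{1/2}\Big(\frac{\|\L_{\rm od}w\|^2}\gamma+\Big(\gamma+\kappa+\frac K\gamma\Big)\|\nabla w\|^2+\frac{\|\rho\|^2}\kappa\Big)^{1/2}.
\]
The operator $\L_{\rm od}$ is essentially self-adjoint on $C_c^\infty(\D)$, see~\cite[Section~3.2]{BGL}. This inequality and the hypothesis therefore extend to $w=(\alpha-\L_{\rm od})^{-1}\rho$ for $\alpha>0$. For this choice, $\|\L_{\rm od}w\|\le\|\rho\|$ and
\[
\alpha\|w\|^2+\|\nabla w\|^2=\langle\rho,w\rangle\le(R/\gamma)^{1/2}\|\nabla w\|.
\]
Both terms on the left are thus at most $R/\gamma$. In particular $\|\rho+\L_{\rm od}w\|=\alpha\|w\|\to0$ as $\alpha\to0$. The result follows since $\nu_\kappa\le\nu$.
\end{proof}

\subsection{Thermodynamic integration}\label{sec:TI}

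Let $\widetilde V=V+\frac12\ln G$ be the potential with the Fixman correction. The constrained Langevin dynamics at level $z\in[a',b']$ is
\begin{equation}\tag{CL}
\begin{aligned}
dq_t&=p_t\,dt,\qquad \xi(q_t)=z,\\
dp_t&=-\nabla\widetilde V(q_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma}\,dW_t+\nabla\xi(q_t)\,d\lambda_t.
\end{aligned}
\end{equation}
We use the following facts from~\cite[Equation~(3.1), Propositions~3.2 and~4.3]{LRS}. The law under which $q\sim\mu_z$ and $p$ is a standard Gaussian tangent vector is stationary. Under it, the process is reversible up to momentum reversal. The multiplier satisfies
\[
d\lambda_t=\phi(X_t)\,dt-\sqrt{2\gamma}\,G^{-1}\nabla\xi(q_t)\cdot dW_t,\qquad
\phi=G^{-1}\big(\nabla\xi\cdot\nabla\widetilde V-p^T\nabla^2\xi\,p\big).
\]
For any smooth potential $V$, the stationary mean of $\phi$ is $F'(z)$.

We define $\zeta(z)\in[0,\infty]$ by~\eqref{eq:zeta}, for the stationary process with $\lambda_0=0$. Ergodicity is not assumed.

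\begin{theorem}[Kramers' formula as a lower bound]\label{th:TI}
Assume \emph{(H)}, and set
\[
R=\int_{a'}^{b'}\zeta(z)\,\rme^{F(z)}dz,\qquad
Q=\frac1{\mu(a'<\xi<a)}+\frac1{\mu(b<\xi<b')}.
\]
Then
\begin{equation}\label{eq:TI}
\gamma\int_a^b\frac{\rme^{F(z)}}{\mu_z(G)}\,dz\ \le\ \frac1\nu\ \le\ \Big(\sqrt R+\sqrt{Q/\gamma}\Big)^2+\frac K{\gamma^2}R.
\end{equation}
\end{theorem}

The left inequality is the kinetic analogue of the bound in~\cite{ZHS}, and is included for comparison. The point of the theorem is the right inequality. Its leading constant cannot be improved. Indeed, if $\D=\R$ and $\xi(q)=q$, then $\zeta=\gamma$. The ratio of the two sides tends to $1$ when $\gamma\to\infty$ and then $a'\uparrow a$, $b'\downarrow b$.

The main step is that the variance of the multiplier limits how fast the conditional measures can move with $z$. For overdamped dynamics driven by a parameter, the link between friction and transport cost is described in~\cite{ZD}.

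\begin{lemma}\label{l:CR}
For smooth $w$, and for every $z\in(a',b')$ with $\zeta(z)<\infty$,
\[
\Big|\frac d{dz}\mu_z(w)\Big|^2\le\frac{\zeta(z)}\gamma\,\mu_z\big(|\nabla w|^2\big).
\]
\end{lemma}

\begin{proof}
The free energy of $V-\eta w$ is $F(z)-\ln\mu_z(\rme^{\eta w})$, up to a constant in $z$. We apply the mean force formula to this potential and differentiate at $\eta=0$:
\begin{equation}\label{eq:deriv}
\frac d{dz}\mu_z(w)=\mu_z\big(G^{-1}\nabla\xi\cdot\nabla w\big)-{\rm Cov}(\phi,w).
\end{equation}

Let $P=\Id-G^{-1}\nabla\xi\nabla\xi^T$, $\bar\phi=\phi-F'(z)$ and $\Phi_t=\int_0^t\bar\phi(X_s)\,ds$. The process $X$ is driven by $P(q_t)\,dW_t$ only. It therefore solves the same equation with the Brownian motion $\int(2P-\Id)\,dW$. This substitution preserves the joint law and changes the sign of the martingale part of $\lambda$. That part is thus uncorrelated with $\Phi_t$, and
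\begin{equation}\label{eq:split}
\zeta(z)=\gamma\,\mu_z(G^{-1})+\zeta_0,\qquad\zeta_0=\limsup_{t\to\infty}\frac{\E\Phi_t^2}{2t}.
\end{equation}

We bound the covariance by a forward--backward martingale argument. Let $\psi=p\cdot\nabla w$ and $M_t=\sqrt{2\gamma}\int_0^tP\nabla w(q_s)\cdot dW_s$. By It\^o's formula,
\[
M_t=\psi(X_t)-\psi(X_0)-\int_0^t\chi(X_s)\,ds+\gamma\big(w(q_t)-w(q_0)\big),
\]
where $\chi=p^T\nabla^2w\,p+\nabla w\cdot(\phi\nabla\xi-\nabla\widetilde V)$ is even in $p$. The map $(X_s)_{s\le t}\mapsto(SX_{t-s})_{s\le t}$ preserves the law of the path. It changes the sign of the last term of $M_t$ and leaves the sum of the others unchanged. Applied to $\E[\bar\phi(X_0)M_t]=0$, it gives
\[
\E\big[\bar\phi(X_t)M_t\big]=2\gamma\,\E\big[\bar\phi(X_t)\big(w(q_t)-w(q_0)\big)\big].
\]
We integrate in time and use the martingale property:
\[
\E[\Phi_tM_t]=2\gamma t\,{\rm Cov}(\phi,w)-2\gamma\,\E[\Phi_t\,w(q_0)].
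\]
The last term is $O(\sqrt t)$, and $\E M_t^2=2\gamma t\,\mu_z(|P\nabla w|^2)$. Dividing by $t$ and letting $t\to\infty$, we obtain
\[
{\rm Cov}(\phi,w)^2\le\gamma^{-1}\zeta_0\,\mu_z\big(|P\nabla w|^2\big).
\]
The square of the first term on the right of~\eqref{eq:deriv} is at most $\mu_z(G^{-1})\,\mu_z(|(\Id-P)\nabla w|^2)$. The Cauchy--Schwarz inequality and~\eqref{eq:split} conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:TI}]
For the right inequality we may assume $R<\infty$. Let $\rho_A$ and $\rho_B$ be the normalized indicators of $\{a'<\xi<a\}$ and $\{b<\xi<b'\}$, so that $\|\rho\|^2=Q$. The number $\langle\rho,w\rangle$ is an average of differences $\mu_{z_2}(w)-\mu_{z_1}(w)$. By Lemma~\ref{l:CR},
\[
|\langle\rho,w\rangle|\le\int_{a'}^{b'}\Big|\frac d{dz}\mu_z(w)\Big|\,dz\le(R/\gamma)^{1/2}\|\nabla w\|.
\]
We apply Lemma~\ref{l:comp} with $\kappa=(\gamma Q/R)^{1/2}$.

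For the left inequality, let $w=\vartheta(\xi)$, with $\vartheta$ smooth, equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$. Lemmas~\ref{l:core} and~\ref{l:u} give
\[
\nu_\kappa=-\langle w,\L u\rangle=\langle\nabla w,\nabla_pu\rangle\le\|\nabla w\|\,(\nu_\kappa/\gamma)^{1/2}.
\]
Letting $\kappa\to\infty$, we get $\gamma\nu\le\int_a^b\vartheta'(z)^2\mu_z(G)\,\rme^{-F(z)}dz$. It remains to minimize over~$\vartheta$.
\end{proof}

\subsection{Moving constraints}\label{sec:SCL}

Let $z:[0,T]\to[a',b']$ be a smooth bijection with $\dot z>0$. For any scalar friction $\gamma'\ge0$, possibly different from $\gamma$, the switched dynamics of~\cite{LRS} is
\begin{equation}\tag{SCL}
\begin{aligned}
dq_t&=p_t\,dt,\qquad\xi(q_t)=z(t),\\
dp_t&=-\nabla V(q_t)\,dt-\gamma'P(q_t)p_t\,dt+\sqrt{2\gamma'}\,P(q_t)\,dW_t+\nabla\xi(q_t)\,d\lambda_t.
\end{aligned}
\end{equation}
It starts from the canonical distribution on $\{\xi=a',\ \nabla\xi\cdot p=\dot z(0)\}$. With the corrector $C(t,q)=\frac12\ln G(q)-\frac12\dot z(t)^2/G(q)$, define
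\[
\widehat F_t=F(a')+\int_0^t\dot z(s)\,d\lambda_s+C(t,q_t)+\ln\E\,\rme^{-C(0,q_0)}.
\]
The Jarzynski--Crooks identity~\cite[Theorem~5.3]{LRS}, applied on $[0,t]$ to the functional $w(q_t)\rme^{-C(t,q_t)}$ with $w$ bounded, states that
\begin{equation}\label{eq:JC}
\E\big[\rme^{-\widehat F_t}w(q_t)\big]=\rme^{-F(z(t))}\mu_{z(t)}(w).
\end{equation}
Let $\sigma(dt)=\rme^{-\widehat F_t}\dot z(t)\,dt$, $I_A=\{t:z(t)<a\}$ and $I_B=\{t:z(t)>b\}$. The analogues of $R$ and $Q$ along one trajectory are
\[
\widehat R=\gamma\int_0^T\rme^{\widehat F_t}\frac{|p_t|^2}{\dot z(t)}\,dt,\qquad
\widehat Q=\frac1{\sigma(I_A)}+\frac1{\sigma(I_B)}.
\]

\begin{theorem}\label{th:SCL}
Under \emph{(H)}, $\nu\ge\E[\Psi^{-1}]$, where $\Psi=(2+K/\gamma^2)\widehat R+2\widehat Q/\gamma$.
\end{theorem}

This bound holds at any switching speed, and also for Hamiltonian switching. Unlike~\eqref{eq:main}, it depends on the dimension through $|p_t|^2$. The weighting of paths in the proof is that of Berman and Konsowa~\cite{BK}.

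\begin{proof}
By~\eqref{eq:JC}, $\E\int w(q_t)\,\sigma(dt)\le\int w\,d\mu$ for $w\ge0$. In particular, $0<\E[\Psi^{-1}]\le\gamma/2$. Set $Y=\Psi^{-1}/\E[\Psi^{-1}]$, and consider the probability measure on $A$ given by
\[
w\mapsto\E\Big[\frac Y{\sigma(I_A)}\int_{I_A}w(q_t)\,\sigma(dt)\Big].
\]
By the Cauchy--Schwarz inequality, it has a density $\rho_A$ with $\|\rho_A\|^2\le\E[Y^2/\sigma(I_A)]$. Define $\rho_B$ in the same way. Then $\|\rho\|^2\le\E[Y^2\widehat Q]$, and
\[
|\langle\rho,w\rangle|\le\E\Big[Y\int_0^T|p_t|\,|\nabla w(q_t)|\,dt\Big]\le\big(\E[Y^2\widehat R]/\gamma\big)^{1/2}\|\nabla w\|.
\]
Lemma~\ref{l:comp} with $\kappa=\gamma$ gives $1/\nu\le\E[Y^2\Psi]=1/\E[\Psi^{-1}]$.
\end{proof}

\subsection{Harmonic restraints}\label{sec:soft}

The constant $K$ is large or infinite for many molecular potentials. It can be replaced by a spring constant if the constraint is imposed softly, as in~\cite{Hum}. We drop (H), return to the standing assumptions on $\D,V,A,B$, and let $\xi:\D\to\R$ be smooth with bounded gradient.

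Fix $k>0$. Draw $(q,p)$ from $\mu$, and let $s$ be $\xi(q)$ plus an independent centered Gaussian variable of variance $1/k$. Let $\rme^{-F_k(s)}ds$ be the law of $s$. Given $s$, the law $\mu^s$ of $(q,p)$ is the canonical measure of $V+\frac k2(\xi-s)^2$. Run the stationary Langevin dynamics in this potential, and define $\zeta_k(s)$ by~\eqref{eq:zeta} with $\lambda_t=\int_0^tk(s-\xi(q_{t'}))\,dt'$. For two subintervals $I_A,I_B$ of an interval $[a',b']$, both of positive length, set
\begin{gather*}
R_k=\int_{a'}^{b'}\zeta_k\,\rme^{F_k}ds,\qquad Q_k=\frac1{\P(s\in I_A)}+\frac1{\P(s\in I_B)},\\
\eta=\P(q\notin A\mid s\in I_A)+\P(q\notin B\mid s\in I_B),\qquad\omega=\sqrt k\,\|\nabla\xi\|_\infty.
\end{gather*}

\begin{theorem}\label{th:soft}
If $\gamma>0$ is scalar and $\eta<1$, then
\[
\frac{(1-\eta)^2}\nu\le\Big(1+\frac\omega\gamma\Big)^2R_k+4\sqrt{Q_kR_k/\gamma}.
\]
\end{theorem}

\begin{proof}
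We may assume $R_k<\infty$. Fix $s$ with $\zeta_k(s)<\infty$. We write $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ for the scalar product and norm of $L^2(\mu^s)$. The restrained generator is $\L^s=\L-k(\xi-s)\nabla\xi\cdot\nabla_p$, and Lemma~\ref{l:core} applies to it.

Set $\bar\phi=k(\xi-\mu^s(\xi))$ and $\chi=(\alpha-\L^s)^{-1}\bar\phi$. Then
\[
\alpha\|\chi\|_s^2+\gamma\|\nabla_p\chi\|_s^2=\langle\bar\phi,\chi\rangle_s=\frac{\alpha^2}2\int_0^\infty\rme^{-\alpha t}\,{\rm Var}\,\lambda_t\,dt,
\]
and the upper limit of the right-hand side as $\alpha\to0$ is at most $\zeta_k(s)$. Let $\chi_+$ and $\chi_-$ be the even and odd parts of $\chi$ in $p$. The Gaussian Poincar\'e inequality gives $\|\chi_-\|_s\le\|\nabla_p\chi\|_s$.

Let $\ph\in C_c^\infty(\D\times\R^n)$. We test the equation for $\chi$ against $\ph$ and $\ph\circ S$, and take the mean of the two identities. Since $\bar\phi$ is even,
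\[
\frac d{ds}\mu^s(\ph)=\langle\bar\phi,\ph\rangle_s=\alpha\langle\chi_+,\ph\rangle_s+\langle\chi_-,\L^s\ph\rangle_s+\gamma\langle\nabla_p\chi,\nabla_p\ph\rangle_s.
\]
Letting $\alpha\to0$ gives
\[
\Big|\frac d{ds}\mu^s(\ph)\Big|\le\big(\zeta_k(s)/\gamma\big)^{1/2}\big(\|\L^s\ph\|_s+\gamma\|\nabla_p\ph\|_s\big).
\]
We integrate over $[a',b']$, using the Cauchy--Schwarz inequality and $\E[k^2(\xi-s)^2\mid q,p]=k$:
\[
\E[\ph\mid s\in I_B]-\E[\ph\mid s\in I_A]\le(R_k/\gamma)^{1/2}\big(\|\L\ph\|+(\gamma+\omega)\|\nabla_p\ph\|\big).
\]
By Lemma~\ref{l:core} this holds for $\ph=u$. Since $u\le\one_{A^c}+\one_A|v|$ and $1-u\le\one_{B^c}+\one_B|v|$, the left-hand side is then at least $1-\eta-\sqrt{Q_k}\,\|v\|$. With $\L u=\kappa v$ and~\eqref{eq:energy}, we obtain
\[
(1-\eta)^2\le\nu_\kappa\Big[\big(1+\omega/\gamma\big)^2R_k+\kappa^{-1}\Big(\sqrt{Q_k}+\kappa\sqrt{R_k/\gamma}\Big)^2\Big].
\]
We bound $\nu_\kappa$ by $\nu$ and minimize over $\kappa$.
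\end{proof}

\section{Appendix: Two technical results}\label{sec:app}

Both lemmas are classical in substance. We give proofs that cover singular potentials and degenerate friction.

\begin{proof}[Proof of Lemma~\ref{l:BK}]
The weight $\rme^{-\W_0}$ cancels the initial density, so it suffices to treat $r_0=1$. For a fixed Brownian path, \eqref{eq:SL} is an ordinary differential equation. The map $x\mapsto X_t(x)$ is injective where it is defined, with Jacobian $\rme^{-t\,\tr\gamma}$. The change of variables $y=X_t(x)$ gives
\[
\int\rme^{-\W_t-H(x)}\ph(X_t(x))\,dx=\int\ph(y)\,\rme^{-H(y)}\,\mathcal Z(y)\,dy.
\]
Here $\mathcal Z(y)=\exp\big(H(y)-H(x)-\W_t+t\,\tr\gamma\big)$ if the solution ending at $y$ exists backward to time $0$, and $\mathcal Z(y)=0$ otherwise.

For fixed $y$, the backward solution $(\tilde q_s,\tilde p_s)=X_{t-s}$ is adapted to the Brownian motion $\widetilde W_s=W_t-W_{t-s}$, and
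\[
d\tilde q_s=-\tilde p_s\,ds,\qquad
d\tilde p_s=\big(\nabla V(\tilde q_s)-f_{t-s}(\tilde q_s)+\gamma\tilde p_s\big)\,ds-\sqrt2\,\gamma^{1/2}d\widetilde W_s.
\]
When this solution exists, It\^o's formula for $H$ shows that
\[
\ln\mathcal Z(y)=\sqrt2\int_0^t\gamma^{1/2}\tilde p_s\cdot d\widetilde W_s-\int_0^t|\gamma^{1/2}\tilde p_s|^2\,ds.
\]
This is the logarithm of an exponential local martingale. Localization and Fatou's lemma give $\E\mathcal Z(y)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:core}]
The process defines a strongly continuous contraction semigroup on $L^2(\mu)$. It thus suffices to show that $(1-\L)C_c^\infty$ is dense. Let $\psi\in L^2(\mu)$ be orthogonal to this space. Then $\L^*\psi=\psi$ in the sense of distributions, where $\L^*=-\L_{\rm ham}+\L_{\rm thm}$. The second order part of $\L^*$ has constant coefficients. By Friedrichs' commutator lemma, the mollifications $\psi_j$ of $\psi$ satisfy $\psi_j\to\psi$ and $\L^*\psi_j\to\psi$ in $L^2_{\rm loc}$.

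Let $\chi=\vartheta(H/r)$, where $\vartheta$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $\chi$ has compact support, $\L_{\rm ham}\chi=0$, and $\Gamma(\chi)\le C/r$ for $r\ge1$. Integration by parts gives
\[
\langle\chi^2\psi_j,\L^*\psi_j\rangle=\int\psi_j^2\,\Gamma(\chi)\,d\mu-\cE(\chi\psi_j).
\]
Letting $j\to\infty$, we get $\|\chi\psi\|^2\le C\|\psi\|^2/r$. Letting $r\to\infty$, we conclude that $\psi=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BK} K.~A.~Berman and M.~H.~Konsowa, Random paths and cuts, electrical networks, and reversible Markov chains, \emph{SIAM J. Discrete Math.} 3 (1990), 311--319.

\bibitem{BG} A.~Bianchi and A.~Gaudilli\`ere, Metastable states, quasi-stationary distributions and soft measures, \emph{Stochastic Process. Appl.} 126 (2016), 1622--1680.

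\bibitem{BoK} G.~N.~Bochkov and Yu.~E.~Kuzovlev, General theory of thermal fluctuations in nonlinear systems, \emph{Sov. Phys. JETP} 45 (1977), 125--130.

\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang, On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics, \emph{Arch. Ration. Mech. Anal.} 247 (2023), 90.

\bibitem{DKL} A.~Das, B.~Kuznets-Speck and D.~T.~Limmer, Direct evaluation of rare events in active matter from variational path sampling, \emph{Phys. Rev. Lett.} 128 (2022), 028005.

\bibitem{DHS} O.~K.~Dudko, G.~Hummer and A.~Szabo, Intrinsic rates and activation free energies from single-molecule pulling experiments, \emph{Phys. Rev. Lett.} 96 (2006), 108101.

\bibitem{EVE} W.~E and E.~Vanden-Eijnden, Towards a theory of transition paths, \emph{J. Stat. Phys.} 123 (2006), 503--523.

\bibitem{GTC} W.~Guo, M.~Tao and Y.~Chen, Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond, arXiv preprint, 2025.

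\bibitem{HS} C.~Hartmann and C.~Sch\"utte, Efficient rare event simulation by optimal nonequilibrium forcing, \emph{J. Stat. Mech.} (2012), P11004.

\bibitem{Hum} G.~Hummer, Position-dependent diffusion coefficients and free energies from Bayesian analysis of equilibrium and replica molecular dynamics simulations, \emph{New J. Phys.} 7 (2005), 34.

\bibitem{HuS} G.~Hummer and A.~Szabo, Free energy reconstruction from nonequilibrium single-molecule pulling experiments, \emph{Proc. Natl. Acad. Sci. USA} 98 (2001), 3658--3661.

\bibitem{Jar} C.~Jarzynski, Nonequilibrium equality for free energy differences, \emph{Phys. Rev. Lett.} 78 (1997), 2690--2693.

\bibitem{Kir} J.~G.~Kirkwood, The statistical mechanical theory of transport processes. I. General theory, \emph{J. Chem. Phys.} 14 (1946), 180--201.

\bibitem{Kra} H.~A.~Kramers, Brownian motion in a field of force and the diffusion model of chemical reactions, \emph{Physica} 7 (1940), 284--304.

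\bibitem{KL21} B.~Kuznets-Speck and D.~T.~Limmer, Dissipation bounds the amplification of transition rates far from equilibrium, arXiv:2009.04481.

\bibitem{KL23} B.~Kuznets-Speck and D.~T.~Limmer, Inferring equilibrium transition rates from nonequilibrium protocols, arXiv:2208.05585.

\bibitem{LMS} C.~Landim, M.~Mariani and I.~Seo, Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes, arXiv:1701.00985.

\bibitem{LRSeo} S.~Lee, M.~Ramil and I.~Seo, Eyring--Kramers law for the underdamped Langevin process, arXiv:2503.12610.

\bibitem{LL} F.~Legoll and T.~Leli\`evre, Effective dynamics using conditional expectations, \emph{Nonlinearity} 23 (2010), 2131--2163.

\bibitem{LRS} T.~Leli\`evre, M.~Rousset and G.~Stoltz, Langevin dynamics with constraints and computation of free energy differences, \emph{Math. Comp.} 81 (2012), 2071--2125; arXiv:1006.4914.

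\bibitem{MB} S.-J.~Marrink and H.~J.~C.~Berendsen, Simulation of water transport through a lipid membrane, \emph{J. Phys. Chem.} 98 (1994), 4155--4168.

\bibitem{WS} S.~Wolf and G.~Stock, Targeted molecular dynamics calculations of free energy profiles using a nonequilibrium friction correction, \emph{J. Chem. Theory Comput.} 14 (2018), 6175--6182.

\bibitem{ZHS} W.~Zhang, C.~Hartmann and C.~Sch\"utte, Effective dynamics along given reaction coordinates, and reaction rate theory, \emph{Faraday Discuss.} 195 (2016), 365--394.

\bibitem{ZD} A.~Zhong and M.~R.~DeWeese, Beyond linear response: equivalence between thermodynamic geometry and optimal transport, \emph{Phys. Rev. Lett.} 133 (2024), 057102.

\end{thebibliography}

\end{document}
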